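# The optimal accuracy of denoising and prediction for densely sampled chaotic flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scalar signal from a chaotic flow is sampled $n$ times per unit time for a time $T$, with Gaussian noise of variance $\sigma^2$ in each sample. Smoothing splines reduce the noise by a power of $n$. We determine how much of it can really be removed. Our setting is a hyperbolic flow whose homoclinic pairs satisfy a transversality condition, which we verify for all three-dimensional contact Anosov flows. If $\log\log T\ll n\ll\log T$, the least possible mean square error is $\exp(-(1+o(1))\,n\mathcal E/4\sigma^2)$. Here $\mathcal E$ is the least value of $\int(u-u')^2dt$ over pairs of distinct signals. This accuracy is attained without knowledge of the flow or the observable, and such knowledge does not improve it. For the exact predictor in delay coordinates, the locally minimax error over $C^1$ observables has exponent $\mathcal E/8\sigma^2$. In both problems, about $\log T$ samples per unit time are necessary and sufficient for an error that is polynomially small in $T$.

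## 1 Introduction

Suppose that a signal $u(t)$ is a function of the state of a flow, and that noisy values of it are recorded at the times $j/n$ in $[0,T]$. One may wish to recover the clean values. One may also wish to learn the exact predictor, which sends a clean delay vector $(u(t),u(t-1),\dots,u(t-D+1))$ to the future value $u(t+t_f)$. This article asks how accurately these two things can be done.

Lalley [11] and Lalley and Nobel [13] showed that Gaussian noise cannot be removed completely from an orbit of a hyperbolic map. The obstruction is a homoclinic pair, that is, two orbits that approach each other in both directions of time. Lalley [12] raised the possibility that flows behave differently. Steinwart and Anghel [22] proved that kernel methods learn the best forecast from a noisy state, which differs from the exact predictor. Concentration of the conditional law of the state is studied in [18], and inference for dynamical systems is surveyed in [16].

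Navarrete and Viswanath [17] used the fact that a flow can be sampled densely. They denoise with a smoothing spline, apply kernel regression, and prove convergence to the exact predictor as $T$ and $n$ grow. They leave the question of rates open. A denoiser that relies only on finitely many derivatives of the signal gains at most a power of $n$ [23].

We show that the best accuracy is exponential in $n$, and we find the exponent. Let $\mathcal E$ be the least value of $\int(u-u')^2dt$ over homoclinic pairs, and put
$$\gamma=\frac{\mathcal E}{8\sigma^2}.$$
The best test between the two signals of a closest pair fails with probability about $e^{-\gamma n}$. One might expect the mean square error of denoising to be of the same size. It turns out to be about $e^{-2\gamma n}$.

The factor of two comes from continuous time, and the following heuristic explains it. Near a homoclinic pair, an orbit can make a detour and rejoin its old path, but it usually does so with a lag. A lag $s$ becomes visible in the data after a time of roughly $s^{-2}$. Detours that have lag below $s$ and are made plausible by the noise occur at a rate of roughly $se^{-\gamma n}$. So about $e^{-\gamma n}/s$ of them occur before the lag is noticed. Lags much larger than $e^{-\gamma n}$ can therefore be ruled out, and much smaller lags cannot.

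Several ideas are borrowed. Dividing a wrong path into error events governed by a minimum distance goes back to sequence decoding [9]. Cancellation between orbits with different travel times is the mechanism of Dolgopyat [6]. It is known that errors in the covariates and random time shifts turn regression into deconvolution [1, 7]. In our problem the dynamics is deterministic, and the time shifts arise only from the observer's uncertainty about the itinerary.

Section 2 gives the algorithm and the theorem. Sections 3 and 4 prove the upper and lower bounds. Section 5 verifies the hypotheses for contact Anosov flows in dimension three, which include the geodesic flows of all closed negatively curved surfaces. Section 6 describes what remains open.

## 2 Denoising algorithm and statement of the accuracy theorem

Let $\phi_t$ be a $C^\infty$ flow on a compact manifold. Let $X$ be a transitive hyperbolic attractor that is not an equilibrium or a periodic orbit. It may be the whole manifold. Let $\mu$ be its SRB measure. We assume that correlations of Lipschitz functions decay at least like some power of time. This is used only for the regression step.

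Let $g$ be a $C^\infty$ observable, scaled so that $|g|<1$, and put $u(t;x)=g(\phi_tx)$. The delay is our unit of time. We assume that the delay map
$$\Phi(x)=\bigl(u(0;x),u(-1;x),\dots,u(-D+1;x)\bigr)$$
is bi-Lipschitz on $X$. This holds generically for a suitable delay and large $D$ [21], and it persists under $C^1$ perturbations of $g$. For a fixed integer $t_f\ge1$, the exact predictor is the Lipschitz function $F$ with $F(\Phi(x))=u(t_f;x)$.

For integers $n$ and $T$, the data are
$$y_j=u(j/n;x)+\epsilon_j,\qquad 0\le j\le nT,$$
where $x$ has law $\mu$ and the $\epsilon_j$ are independent $N(0,\sigma^2)$ variables, independent of $x$. The errors of a denoiser $\hat u$ and of a learned predictor $f$ are
$$\operatorname{MSE}(\hat u)=\mathbb E\,\frac1{nT+1}\sum_j\bigl(\hat u_j-u(j/n;x)\bigr)^2,\qquad \operatorname{Err}(f)=\mathbb E\int|f\circ\Phi-F\circ\Phi|\,d\mu .$$

The *energy* of two points of $X$ on an interval $I$ is
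$$E_I(x,x')=\int_I\bigl(u(t;x)-u(t;x')\bigr)^2dt .$$
A pair $x\ne x'$ is *homoclinic* if $\operatorname{dist}(\phi_tx,\phi_tx')\to0$ as $t\to\pm\infty$. Define
$$\mathcal E=\inf\{E_{\mathbb R}(x,x'):(x,x')\text{ is homoclinic}\}.$$

Write $W^{ss}$ and $W^{uu}$ for strong stable and strong unstable manifolds. For a homoclinic pair, $W^{uu}(x)$ meets the weak stable manifold of $x$ transversally at $x'$. For $z\in X$ near $x$, this intersection continues to a unique point $H(z)$ near $x'$, as in the conjugating maps of [5]. Thus
$$H(z)\in W^{uu}(z)\cap W^{ss}(\phi_{\Delta(z)}z)$$
for a small number $\Delta(z)$, called the *lag*. Both $H$ and $\Delta$ are Hölder continuous, $\Delta$ is constant along flow lines, and $\Delta(x)=0$. We call the pair *regular* if every sufficiently small neighborhood $U$ of $x$ in $X$ has two properties.

1. There are $c,C>0$ such that $\mu\{z\in U:\Delta(z)\in J\}$ is at most $C|J|$ for all intervals $J$, and at least $c|J|$ for all intervals $J\subset[-c,c]$.
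2. $U$ contains a zero of $\Delta$ whose forward and backward orbits are both dense in $X$.

**Assumption.** Homoclinic pairs exist, and those with energy less than $2\mathcal E$ are regular.

The algorithm uses $D$, $t_f$, and $\sigma$, and nothing else about the system. Put $\eta=T^{-1/(2D+4)}$. A *dictionary* is a set of at most $\eta^{-D-1}$ vectors in $(\eta\mathbb Z\cap[-2,2])^{nD+1}$. Let $L$ be an integer with $D<L\le\eta^{-1/4}$. A sequence $(v_j)_{0\le j\le nL}$ is *admissible* if each patch $(v_{nk+j})_{0\le j\le nD}$, for $k=0,\dots,L-D$, is within $2\eta$ of the dictionary in the maximum norm. For each dictionary and each $L$, fix a maximal $L^{-2}$-separated set $\mathcal N$ of admissible sequences in that norm. Empty sets are discarded.

1. Generate independent $N(0,\sigma^2)$ variables $\epsilon'_j$, and put $y'=y+\epsilon'/n$ and $y''=y-n\epsilon'$. Given the signal, these two copies are independent. This is a standard splitting device [14].
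2. For each dictionary and each $L$, cut $[0,T]$ into blocks of length $L$, letting the last block overlap its predecessor. On each block choose the element of $\mathcal N$ closest to $y'$ in the Euclidean norm. This gives one candidate record.
3. Let $\hat u$ be the candidate closest to $y''$ in the Euclidean norm.
4. Form the delay vectors of $\hat u$ and the values $t_f$ later. Let $f$ minimize the mean absolute residual over functions $\mathbb R^D\to[-1,1]$ with Lipschitz constant at most $n$.

Throughout, $c$ and $C$ denote positive constants that do not depend on $n$ or $T$.

**Theorem 1.** *Let $\gamma=\mathcal E/8\sigma^2$. Then $0<\gamma<\infty$. For every $\varepsilon>0$, the following statements hold for all large $T$.*

*(a) There is a $C^1$ neighborhood of $g$ such that, for every observable in it and for $1\le n\le\log T$, the algorithm satisfies*
$$\operatorname{MSE}(\hat u)\le C\bigl(e^{-2(\gamma-\varepsilon)n}+T^{-c}\bigr),\qquad \operatorname{Err}(f)\le C\bigl(e^{-(\gamma-\varepsilon)n}+T^{-c}\bigr).$$

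*(b) For every $n\ge1$, every denoiser, even one that knows the flow and $g$, satisfies*
$$\operatorname{MSE}(\hat u)\ge c\,e^{-2(\gamma+\varepsilon)n}(\log T)^{-C}.$$

*(c) Let $r\ge1$ be an integer and $\mathcal V$ a $C^r$ neighborhood of $g$. For every $n\ge1$, every learning algorithm, even one that knows the flow, satisfies*
$$\sup_{\mathcal V}\operatorname{Err}(f)\ge c\,e^{-r(\gamma+\varepsilon)n}(\log T)^{-C}.$$

Suppose that $\log\log T=o(n)$ and $n=o(\log T)$. By (a) and (b), the optimal mean square error is $e^{-(2\gamma+o(1))n}$. By (a) and (c), the minimax exponent for the predictor over a $C^1$ neighborhood tends to $\gamma$ as the neighborhood shrinks.

The theorem also gives a threshold. Both errors are polynomially small in $T$ if $c\log T\le n\le\log T$. Neither can be if $n=o(\log T)$, whatever finite smoothness is assumed.

## 3 Proof of the upper bounds

We use three standard facts about hyperbolic flows. The symbol $\theta$ denotes a constant in $(0,1)$.

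**Tracking** [8]. Let $\delta_0$ be small. If $x,x'\in X$ and $\operatorname{dist}(\phi_tx,\phi_tx')\le\delta_0$ on $[a,b]$, there is $s$ with $|s|\le C\delta_0$ and
$$\operatorname{dist}(\phi_tx',\phi_{t+s}x)\le C\theta^{\min(t-a,\,b-t)},\qquad a\le t\le b.\tag{3.1}$$
We take $\delta_0$ so small that $C\delta_0<1/2$ and $\operatorname{dist}(\phi_sz,z)\ge c|s|$ for $z\in X$ and $|s|\le4C\delta_0$.

**Shadowing** [19]. If $x_0,\dots,x_L\in X$ and $\operatorname{dist}(\phi_1x_k,x_{k+1})\le\eta$ with $\eta$ small, there is $x'\in X$ with $\operatorname{dist}(\phi_kx',x_k)\le C\eta L$ for all $k$. The factor $L$ absorbs the time change in the Lipschitz shadowing theorem, whose slopes are $1+O(\eta)$.

**Coding** [2, 3, 4]. A Markov partition gives a mixing subshift of finite type with shift $S$, a positive Hölder function $R$, and a Hölder map $p$ into $X$ with $\phi_{R(a)}p(a)=p(Sa)$. The measure $\mu$ is the law of $\phi_vp(a)$ under the normalization of $d\nu(a)\,dv$ on $0\le v<R(a)$, where $\nu$ is the Gibbs measure of a Hölder potential. If $A$ and $B$ depend on the coordinates to the left and to the right of some position, then $\nu(A\cap B)\le C\nu(A)\nu(B)$. If a sufficiently long gap separates them, then also $\nu(A\cap B)\ge c\,\nu(A)\nu(B)$.

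Write $d(t)=\operatorname{dist}(\phi_tx,\phi_tx')$. Since $\Phi$ is bi-Lipschitz and $d$ changes by a bounded factor in bounded time,
$$c\int_Id^2\le E_I(x,x')\le C\int_Id^2\qquad\text{if }|I|\ge D.\tag{3.2}$$
Hence distinct points with finite total energy form a homoclinic pair. Conversely, (3.1) shows that along a homoclinic pair $d$ decays exponentially and exceeds $\delta_0$ somewhere. Thus $0<\mathcal E<\infty$.

The first lemma reduces least squares to a counting problem.

**Lemma 2.** *Let $\mathcal N$ be a finite subset of a Euclidean space, at distance $r_0$ from $u$. Observe $u$ with independent $N(0,\sigma_1^2)$ errors in its coordinates, and let $\hat v$ be a point of $\mathcal N$ closest to the observation. For $0<\alpha<1/2$,*
$$\mathbb E|\hat v-u|^2\le\frac{9r_0^2}{\alpha^2}+\frac{8\sigma_1^2}{\alpha}\log\sum_{v\in\mathcal N}\exp\Bigl(-\frac{(1-2\alpha)|v-u|^2}{8\sigma_1^2}\Bigr).$$

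*Proof.* Let $v^\circ\in\mathcal N$ be closest to $u$. The half-space of points closer to $v$ than to $v^\circ$ is at distance at least $(|v-u|-3r_0)/2$ from $u$. Therefore
$$\mathbb P(\hat v=v)\le\exp\bigl(-(|v-u|-3r_0)_+^2/8\sigma_1^2\bigr).$$
Use $(a-b)_+^2\ge(1-\alpha)a^2-b^2/\alpha$ to bound $\mathbb E\exp(\alpha|\hat v-u|^2/8\sigma_1^2)$, and apply Jensen's inequality. ∎

Fix $0<\mathcal E'<\mathcal E''<\mathcal E$. Let $L$ be a large integer and put $G=\lceil\log^2L\rceil$. We fix the true initial point $x$ and classify the competing points $x'$.

Choose $\delta>0$ so that $d(k)\le2\delta$ implies $d(t)\le\delta_0$ for $|t-k|\le1$. Fix a finite partition of $X$ into cells of diameter less than $\delta$. An integer $k\in[0,L]$ is *far* if $d(k)>\delta$ or $k\in\{0,L\}$. The *label* of $x'$ records the far times and, for each far time $k$, the cell containing $\phi_kx'$.

An *excursion* is a maximal chain of far times with successive differences at most $G$, together with the recorded cells. Denote the excursions in order by $e_0,\dots,e_q$, and call all but the first and last *interior*. The gap before $e_i$ has a length $t_i>G$ and, by (3.1), a lag $s_i$.

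Let $|e|$ be the number of far times in $e$. Let $E(e)$ be the energy on the interval spanned by $e$, extended by $G/4$ on each side within $[0,L]$. Apply (3.2) on these intervals and on the middle thirds of the gaps. This gives
$$E(e)\ge c(|e|-2),\qquad E_{[0,L]}(x,x')\ge\sum_{i=0}^qE(e_i)+c\sum_{i=1}^qs_i^2t_i-1.\tag{3.3}$$
At most $(CG)^k$ excursions with $|e|=k$ begin, or end, at a given time.

Call a subset of $X$ *separated* if the orbits of any two of its points are at least $L^{-3}$ apart at some time in $[0,L]$.

**Lemma 3.** *At most $L^C$ points of a separated set share a label. For an interior excursion $e_i$,*
$$s_{i+1}-s_i=\Delta(e_i)+O(\theta^{G/2}),$$
*where $\Delta(e_i)$ depends only on $x$ and $e_i$.*

*Proof.* Two points with the same label are within $2\delta$ at every integer time in $[0,L]$, so (3.1) applies to them. Fix one such point. Any other is determined to within $L^{-4}$ on $[C\log L,L-C\log L]$ by its lag, rounded to a grid of spacing $L^{-5}$. By Gronwall's inequality, it is determined to the same accuracy on the two end intervals by its positions at times $0$ and $L$, rounded to accuracy $L^{-C}$. This proves the first claim.

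Now let two points share an interior excursion spanning $[k,k']$. Then (3.1) applies to them on $[k-G,k'+G]$. At the times $k-G/2$ and $k'+G/2$, they differ by one and the same time shift, up to $O(\theta^{G/2})$. Their lags relative to $x$ therefore change by the same amount. ∎

**Lemma 4.** *There are finitely many regular pairs, with lag functions $\Delta_h$ and neighborhoods $U_h$, such that the following holds for large $L$. Every interior excursion has $E(e)\ge\mathcal E''$. If $E(e)\le2\mathcal E''$ and $e$ begins at time $k$, then for some $h$,*
$$\phi_kx\in U_h,\qquad \Delta(e)=\Delta_h(\phi_kx)+O(\theta^{G/2}).$$
*The closure of each $U_h$ lies in a larger neighborhood that has property 1.*

*Proof.* Consider a sequence of interior excursions with $E(e)\le2\mathcal E''$ and $G\to\infty$. Move a far time to the origin and pass to a limit of the two points. By Fatou's lemma, the limit belongs to the compact set
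$$\mathcal P=\{(z,z'):\operatorname{dist}(z,z')\ge\delta,\ E_{\mathbb R}(z,z')\le2\mathcal E''\}.$$
This set consists of regular homoclinic pairs. In particular $\liminf E(e)\ge\mathcal E$, which proves the first claim.

If the spans of the excursions tended to infinity, their first and last far times would give two limit pairs. The sum of the two energies would be at most $2\mathcal E''<2\mathcal E$, which is impossible. So for large $L$ the spans are bounded by a constant $t_*$, and $(\phi_kx,\phi_kx')$ lies in any prescribed neighborhood of $\mathcal P$.

For each pair in $\mathcal P$, choose a large $t_0>t_*$ and then a small neighborhood $U\times U'$ of the pair. We can arrange that, for $(z,z')\in U\times U'$, the point $\phi_tH(z)$ is within $\delta$ of $\phi_tz'$ for $|t|\le t_0$ and within $\delta$ of $\phi_tz$ for $|t|\ge t_0$. Finitely many such neighborhoods cover $\mathcal P$.

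Suppose that $(\phi_kx,\phi_kx')$ lies in one of them. The orbits of $H(\phi_kx)$ and $\phi_kx'$ are then within $2\delta$ at all integer times during the excursion and for a time $G$ on either side. As in Lemma 3, their lags change by the same amount up to $O(\theta^{G/2})$. For the first orbit this amount is $\Delta(\phi_kx)$. ∎

The next lemma says that a typical orbit offers few detours with a prescribed lag.

**Lemma 5.** *Outside a set of $x$ of measure at most $C/L$, all intervals $I\subset[0,L]$ and $J\subset[-3,3]$ satisfy*
$$\#\{k\in I\cap\mathbb Z:\phi_kx\in U_h\text{ and }\Delta_h(\phi_kx)\in J\text{ for some }h\}\le CG^2(1+|I||J|).\tag{3.4}$$

*Proof.* It suffices to treat intervals $J$ with distinct endpoints in $L^{-1}\mathbb Z$. Consider the codes $a$ for which the segment $\phi_{[0,R(a)]}p(a)$ meets some set $U_h\cap\Delta_h^{-1}(J)$. Let $A_J$ be the union of the cylinders on $[-G,G]$ that contain such a code. The lag is Hölder and constant along flow lines, so property 1 gives
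$$\nu(A_J)\le C(|J|+\theta^G)\le C|J|.$$

Divide $t$ consecutive indices into residue classes modulo $2G+1$. Within a class, the events $S^ia\in A_J$ depend on disjoint intervals of coordinates. The probability that at least $l$ of them occur is at most $\binom tl(C|J|)^l$. This is at most $2^{-l}$ when $l\ge C't|J|$. Take $l=G+\lceil C't|J|\rceil$, and sum over the $L^{O(1)}$ choices of $J$, of the class, and of an index interval in $[0,CL]$. Since $R$ is bounded above and below, (3.4) follows. ∎

**Lemma 6.** *Let $b=\log L/(2\mathcal E')$. If $L$ is large and $x$ satisfies (3.4), then the sum over any separated set obeys*
$$\sum_{x'}e^{-bE_{[0,L]}(x,x')}\le L^C.$$

*Proof.* Call an interior excursion *light* if some $x'$ realizes it with $E(e)\le2\mathcal E''$, and *heavy* otherwise. Assign the weights
$$w(e)=e^{-b\mathcal E''}\quad\text{(light)},\qquad w(e)=e^{-b\max(2\mathcal E'',\,c(|e|-2))}\quad\text{(heavy)}.$$
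Then $e^{-bE(e)}\le w(e)$ always. Write $e^{-b\mathcal E''}=L^{-1/2-c_1}$, where $c_1>0$. At most $G^C$ light excursions begin at a given time. The heavy ones beginning at that time have total weight at most $G^CL^{-1-2c_1}$.

Round $s_1$ to a multiple of $1/L$, and redefine the later lags by $s_{i+1}=s_i+\Delta(e_i)$. By Lemma 3 this changes each lag by at most $2/L$. It therefore changes the sum $\sum s_i^2t_i$ in (3.3) by $O(1)$, and all lags remain in $[-1,1]$. The rounding, the choices of $s_1$, the weighted sums over $e_0$ and $e_q$, and the multiplicity of a label contribute a factor $L^C$. It remains to bound the sum of
$$\prod_{i=1}^{q-1}e^{-cs_i^2t_i}\,w(e_i)\tag{3.5}$$
over all sequences of interior excursions.

Put $\langle s\rangle=\max(|s|,L^{-1/2})$. We claim that, from any starting time and any $|s|\le1$,
$$\sum_ee^{-cs^2t(e)}\frac{w(e)}{\langle s+\Delta(e)\rangle}\le\frac1{2\langle s\rangle}.\tag{3.6}$$
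Here $t(e)\le L$ is the time until $e$ begins, and only excursions with $|s+\Delta(e)|\le1$ are included. Note that $e^{-cs^2t}\le Ce^{-c\langle s\rangle^2t}$ for $t\le L$.

The heavy excursions contribute at most
$$C\langle s\rangle^{-2}\,G^CL^{-1-2c_1}L^{1/2}\le CG^CL^{-2c_1}\langle s\rangle^{-1}.$$

For the light ones, cut time into intervals of length $\langle s\rangle^{-2}$. The exponential factor decays geometrically from one interval to the next. Let $\ell\in[L^{-1/2},1]$ be a power of two. By Lemmas 4 and 5, each interval contains at most $G^C(1+\ell\langle s\rangle^{-2})$ light excursions with $\ell/2<\langle s+\Delta(e)\rangle\le\ell$. They contribute at most
$$G^CL^{-1/2-c_1}\bigl(\ell^{-1}+\langle s\rangle^{-2}\bigr)\le2G^CL^{-c_1}\langle s\rangle^{-1}.$$
There are $O(\log L)$ values of $\ell$, so (3.6) holds for large $L$.

Since $1\le\langle s\rangle^{-1}\le L^{1/2}$, iteration of (3.6) bounds the sum of (3.5) for a given $q$ by $2^{1-q}L^{1/2}$. Summing over $q$ completes the proof. ∎

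*Proof of Theorem 1(a).* The outputs of the algorithm are bounded, so we may assume that $n$ is large and $\varepsilon<\gamma$. Take
$$L=\bigl\lfloor\min(e^{2(\gamma-\varepsilon)n},\eta^{-1/4})\bigr\rfloor .$$
Let $\tilde g$ be the true observable, which is $C^1$ close to $g$.

The true patches form a Lipschitz image of a bounded subset of $\mathbb R^D$. Hence some dictionary is within Hausdorff distance $2\eta$ of them. For this dictionary every true sequence is admissible. Conversely, the patches of an admissible sequence are within $4\eta$ of those of points $x_k\in X$. Consecutive patches overlap in a whole delay vector, so $\operatorname{dist}(\phi_1x_k,x_{k+1})\le C\eta$. By shadowing, each $v\in\mathcal N$ is within $C\eta L\le CL^{-3}$ of the sampled signal of a point $x'\in X$. These points form a separated set.

The total variation of $(u(\cdot\,;x)-u(\cdot\,;x'))^2$ on $[0,L]$ is at most $C\int_0^Ld^2$, which controls the error of a Riemann sum. Replacing $g$ by $\tilde g$ changes the difference of the two signals by at most $\|\tilde g-g\|_{C^1}d(t)$. Let $u$ be the true sampled block. For any fixed $\alpha>0$, (3.2) now gives
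$$|v-u|^2\ge(1-\alpha)\,nE_{[0,L]}(x,x')-Cn,$$
provided $n$ is large and the neighborhood of $g$ is small.

Apply Lemma 2 with $\sigma_1^2=\sigma^2(1+n^{-2})$ and $r_0^2\le Cn$. Choose $\alpha$ small and $\mathcal E'$ close to $\mathcal E$, so that
$$\frac{(1-2\alpha)(1-\alpha)n}{8\sigma_1^2}\ge\frac{\log L}{2\mathcal E'}.$$
By Lemma 6, the expected squared error on a block is at most $C(n+\log L)\le Cn$ if its initial point satisfies (3.4). Otherwise it is at most $CnL$, and this case has probability at most $C/L$. So one candidate has mean square error at most $C/L$.

There are at most $\exp(T^{1/2})$ candidates. Apply Lemma 2 to $y''$, conditionally on $x$ and $y'$. It gives
$$\operatorname{MSE}(\hat u)\le C/L+CnT^{-1/2},$$
which proves the first bound.

For large $n$, the exact predictor extends to a competitor in step 4. The mean of $|f-F|$ over the true sampled delay vectors therefore has expectation at most $Cn\operatorname{MSE}(\hat u)^{1/2}$. The function $|f-F|\circ\Phi$ is $Cn$-Lipschitz. Use a Lipschitz partition of unity at a scale $h$ and the decay of correlations. They show that the empirical measure of the sampled orbit is within $C(h+h^{-C}T^{-c})$ of $\mu$ in expected Wasserstein distance. Take $h$ to be a small negative power of $T$. The factors of $n$ are absorbed by adjusting $\varepsilon$ and $c$. ∎

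*Remark.* Without regularity, the interior excursions still have total weight at most $LG^Ce^{-b\mathcal E''}$. This is less than $1/2$ when $b=\log L/\mathcal E'$. So (a) holds with $\gamma/2$ in place of $\gamma$ even if regularity fails. Regularity supplies the factor of two.

## 4 Proof of the lower bounds

We first express a nearly closest homoclinic pair as an exchange of two words.

Let $W_0$ and $W_1$ be admissible words with the same first letter and the same last letter. Consider admissible sequences $AW_0B$ and $AW_1B$, with $A$ and $B$ infinite. Summing the Hölder estimates for $R$ and $p$ shows that their orbits $x^0$ and $x^1$ can be parametrized, with time $0$ during the word, so that
$$\operatorname{dist}(x^1(t),x^0(t))\le C\theta^{|t|}\ \ (t\le0),\qquad \operatorname{dist}(x^1(t),x^0(t+\Delta))\le C\theta^{t}\ \ (t\ge0).\tag{4.1}$$
The lag $\Delta=\Delta(A,B)$ is Hölder.

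The Radon–Nikodym derivative of the exchange is the limit of $\nu[A'W_1B']/\nu[A'W_0B']$ over longer and longer pieces $A',B'$ of $A,B$. By the Gibbs property its logarithm is bounded and Hölder. The words may have different lengths, since $\nu$ is shift invariant.

**Lemma 7.** *For each $\varepsilon'>0$ there are such words, neither a prefix of the other, with the following properties.*

*(i) $\nu\{a\in[W_0]:\Delta\in J\}\ge c|J|$ for all intervals $J\subset[-c,c]$.*

*(ii) The energy of $x^0$ and $x^1$ on $[-t,t]$ is at most $\mathcal E+\varepsilon'+C(|\Delta|+t\Delta^2)$.*

*Proof.* We may assume $\varepsilon'<\mathcal E$. Start with a pair whose energy is less than $\mathcal E+\varepsilon'/2$. The zeros of its lag give homoclinic pairs $(z,H(z))$, whose energy is continuous in $z$ by dominated convergence. By property 2, we obtain a regular pair $(x,x')$ with the same energy bound and with orbits dense in both directions.

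These orbits avoid the boundaries of the Markov partition, so their codes are unique. At some large time they cross the interior of one rectangle on the same local stable set, and their codes agree from then on. The same holds in the past. The codes are thus $A_*w_0B_*$ and $A_*w_1B_*$. We have $w_0B_*\ne w_1B_*$. Otherwise $x'=\phi_vx$ for some $v$, and homoclinicity and density would force $\phi_v$ to be the identity on $X$, so that $x'=x$.

Form $W_0$ and $W_1$ by adding $j$ letters of $A_*$ and $B_*$ on either side of $w_0$ and $w_1$. For large $j$, neither is a prefix of the other. The constant in (4.1) does not depend on $j$, because the exchanged portion is fixed. On any bounded time interval, $x^0$ and $x^1$ converge to the orbits of $x$ and $x'$ as $j\to\infty$, uniformly in $A$ and $B$. These two observations prove (ii) for large $j$.

Since the code of $x$ is unique, all points of a small neighborhood of $x$ have $W_0$ at the corresponding position. On that neighborhood the exchange is the map $H$, by uniqueness of the continuation. Property 1 gives (i). ∎

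Fix these words with $\varepsilon'=\sigma^2\varepsilon$. Let $\lambda_0$ be a large integer and $c_0$ a small constant. Put
$$\lambda=\lambda_0+n+\lceil3\log T\rceil,\qquad \kappa=c_0e^{-(\gamma+\varepsilon)n},\qquad s=\kappa\lambda^{-14},\qquad K=4\pi/s .$$
In this section $G$ and $L$ take new values:
$$G=\lambda^2,\qquad m=\lceil\lambda^3/\kappa\rceil,\qquad M=\lceil\lambda m/s\rceil,\qquad L=\lambda GM .$$
Finally, put $\rho=(\lambda L)^{-1/2}$ and $\Xi=\exp(\lambda^{3/2})$. Then $\rho\asymp\kappa\lambda^{-11}$, and
$$nL\rho^2\le1,\qquad ms\le C\lambda^{-11},\qquad m\rho\le C\lambda^{-8},\qquad \lambda^2s/\rho\le C/\lambda.\tag{4.2}$$
A quantity is *moderate* if it is $O(e^{C\lambda})$ and *negligible* if it is $O(e^{-c\lambda^2})$. Thus $T$, $K$, $m$, and $L$ are moderate. A negligible quantity remains negligible after multiplication by $\Xi$.

Smooth the observable along the flow by setting
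$$g_*=(2\pi)^{-1/2}\int g\circ\phi_{\rho v}\;e^{-v^2/2}\,dv .$$
Then $\|g_*-g\|_\infty\le C\rho^2$, and $g_*\to g$ in every $C^r$ norm as $\rho\to0$. The signals of $g_*$ are entire functions of $t$, with derivative bounded by $C$ for $|\operatorname{Im}t|\le\rho$.

Let $Q(x)$ be the density of the noisy samples of $g_*(\phi_tx)$ in the block $0\le t<L$. Norms of densities are $L^1$ norms, and $\otimes$ denotes the product in separate variables. For the Gaussian density $N_a$ with covariance $\sigma^2I$ and complex mean $a$, direct integration gives
$$\|N_a\|=e^{|\operatorname{Im}a|^2/2\sigma^2},\qquad \|N_{a+v}-N_a\|\le\bigl(e^{|v|^2/\sigma^2}-1\bigr)^{1/2}\quad(a\text{ real}).\tag{4.3}$$

Let $Z$ be a function on $X$, with values in $\mathbb C$ or a complex $L^1$ space, whose norm is moderate.

- $Z$ *sees only* the interval $I$ if $\|Z(x)-Z(x')\|$ is at most a moderate multiple of $\sup_Id(t)$, plus a negligible term.
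- $Z$ *has frequency* $\xi$ if, for every $x$, the function $t\mapsto e^{-i\xi t}Z(\phi_tx)$ extends from $(-\rho,\rho)$ holomorphically to the disk $|t|<\rho$, with moderate norm.

For example, $Q$ sees only $[0,L]$ and has frequency $0$. The next lemma is the main step. It says that a phase of high frequency cannot be followed through one block of data.

**Lemma 8.** *Suppose that $A$ sees only $(-\infty,0]$. Suppose that $Z$ sees only $[L/2,\infty)$ and has frequency $\xi$, where $K/2\le|\xi|\le2\Xi$. Then $\|\int A\otimes Q\otimes Z\,d\mu\|$ is negligible.*

*Proof.* **Selection of sites.** Write $x=\phi_vp(a)$. Starting at index $0$, parse $a$ as
$$F_0\,w_1\,F_1\,w_2\cdots w_M\,F_M\cdots .$$
Each $F_i$ has length $4G$. The word $w_i$ is $W_0$ or $W_1$ if the sequence continues with that word, and is empty otherwise. For nonempty $w_i$, let $s_i$ be the lag computed from the $G$ letters on each side, extended admissibly by a fixed rule. It is within $C\theta^G$ of the true lag.

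Call site $i$ *good* if $w_i$ is nonempty, $|s_i|\le s$, and $\cos(\xi s_i)\le0$. Since $|\xi|\ge2\pi/s$, the set of $z\in[-s/2,s/2]$ with $\cos(\xi z)\le-1/2$ has measure at least $s/6$. Also $\xi\theta^G$ is negligible. By Lemma 7(i) and the lower mixing bound for $\nu$, each site is good with conditional probability at least $cs$, given all letters up to $G$ places after the previous site.

Outside an event of negligible probability there are therefore at least $m$ good sites. Discard that event, keep the first $m$ good sites, and renumber them. Let $e\in\{0,1\}^m$ record which words they carry.

Changing $e$ does not affect the parsing, the selection, or the $s_i$. Condition on everything except $e$. The logarithm of the derivative of an exchange is bounded and Hölder. Hence the conditional law of $e$ is $\prod p_i(e_i)$, up to a factor $1+O(m\theta^G)$, with $c\le p_i(e_i)\le1-c$. The range of $v$ depends negligibly on $e$, so we may also fix $v$.

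**The orbits.** Let $x^e$ be the resulting point and $x^0$ the point with $e=0$. Put $S_i=\sum_{j\le i}e_js_j$. Around the time of site $i$ on the orbit of $x^0$, take a window of half-length $G\min R$. These windows are disjoint and lie in $[0,L/4]$. Apply (4.1) to one exchange at a time. Up to a negligible error, $\phi_tx^e$ equals

- $\phi_tx^0$ before the first window;
- $\phi_{t+S_i}x^0$ between windows $i$ and $i+1$, and after the last window when $i=m$;
- $\phi_{t+S_{i-1}}x_i^{e_i}$ in window $i$, where $x_i^0=x^0$ and $x_i^1$ has only site $i$ exchanged.

At a negligible cost we may replace $A(x^e)$ by $A(x^0)$, replace $Z(x^e)$ by $Z(\phi_{S_m}x^0)$, and use these approximate orbits in $Q$. Let $U_i^{e_i}(S_{i-1})$ be the factor of $Q$ belonging to window $i$.

**A common component.** Let $a_0$ and $a_1$ be the means of $U_i^0(0)$ and $U_i^1(0)$, and let $\bar a$ be their midpoint. Lemma 7(ii) and comparison with a Riemann sum give
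$$|a_1-a_0|^2\le n(\mathcal E+\sigma^2\varepsilon)+C .$$
A window contains $O(\lambda^3)$ samples. The set
$$\{y:|(y-\bar a)\cdot(a_1-a_0)|\le3\sigma|a_1-a_0|,\ \ |y-\bar a|\le\lambda^2\}$$
therefore has $N_{\bar a}$-probability at least $1/2$. Let $\omega_i$ be $N_{\bar a}$ conditioned on this set.

A real shift $|S|\le\lambda^{-10}$ moves the means by $O(\lambda^{-8})$. On the set above, for either value of $e_i$, it follows that
$$\frac{U_i^{e_i}(S)}{N_{\bar a}}\ge\exp\Bigl(-\frac{|a_1-a_0|^2}{8\sigma^2}-C\sqrt n\Bigr).$$
If $c_0$ is small, then $U_i^{e_i}(S)\ge\kappa\omega_i$. Write
$$U_i^{e_i}(S)=\kappa\omega_i+\tilde U_i^{e_i}(S).\tag{4.4}$$
The remainder has norm $1-\kappa$ for these real $S$. If an imaginary part of size at most $\rho$ is added to $S$, its norm is at most $1-\kappa+C\lambda^{3/2}\rho$, by (4.3).

**Cancellation.** Insert (4.4) and expand the product. Let $I$ be the set of sites where the first term is chosen. The term indexed by $I$ has mass $\kappa^{|I|}(1-\kappa)^{m-|I|}$. Since $m\kappa\ge\lambda^3$, the sets with $|I|<\lambda^2$ contribute negligibly.

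For any other $I$, let $I_0$ consist of its first $\lambda^2$ elements, and fix $e_i$ for $i\notin I_0$. The remaining $e_i$ enter only through the shifts $z_i=e_is_i$. The sum over them has the form
$$\sum_{(e_i)_{i\in I_0}}\ \prod_{i\in I_0}p_i(e_i)e^{i\xi e_is_i}\ \Psi\bigl((e_is_i)_{i\in I_0}\bigr),\tag{4.5}$$
where $\Psi$ is holomorphic on the polydisk $|z_i|<\rho/\lambda^2$. Here we used the frequency of $Z$, at the point obtained from $x^0$ by the fixed shifts. By (4.2) and (4.3), $\sup\|\Psi\|$ is at most a moderate multiple of $\kappa^{|I|}(1-\kappa)^{m-|I|}$.

Expand $\Psi$ in a power series and apply Cauchy's estimates. For each monomial the sum (4.5) factors over the sites. Its norm is therefore at most
$$\sup\|\Psi\|\prod_{i\in I_0}\Bigl(\bigl|p_i(0)+p_i(1)e^{i\xi s_i}\bigr|+\sum_{k\ge1}(\lambda^2s/\rho)^k\Bigr).$$
In each factor, the first term is at most $1-c$ because $\cos(\xi s_i)\le0$. The second is $O(1/\lambda)$ by (4.2). The product of the $\lambda^2$ factors is thus negligible. Averaging over the fixed $e_i$, summing over $I$, and removing the conditioning completes the proof. ∎

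With a block on each side, the outer data need not have a definite frequency.

**Lemma 9.** *Let $k\ge0$. Suppose that $A$, $V$, and $B$ see only $(-\infty,0]$, $[L,(k+1)L]$, and $[(k+2)L,\infty)$, respectively. Suppose that $V$ has frequency $\xi_0$, where $K\le|\xi_0|\le\Xi$. Then*
$$\Bigl\|\int A\otimes Q\otimes V\otimes(Q\circ\phi_{(k+1)L})\otimes B\,d\mu\Bigr\|\le Ce^{-c\lambda^{3/2}}.$$

*Proof.* Put $B_\xi(x)=\int e^{-i\xi v-v^2}B(\phi_vx)\,dv$. The identity
$$e^{-i\xi t}B_\xi(\phi_tx)=\int e^{-i\xi v-(v-t)^2}B(\phi_vx)\,dv$$
shows that $B_\xi$ has frequency $\xi$. It sees only $[(k+3/2)L,\infty)$, because the Gaussian tail beyond $L/2$ is negligible.

The Fejér kernel of bandwidth $\Xi$ has mass $O(\Xi^{-1/2})$ outside $|v|\le\Xi^{-1/2}$. Also $\|B(\phi_vx)-B(x)\|$ is at most a moderate multiple of $|v|$, plus a negligible term. Consequently
$$B=\frac1{2\pi}\int_{-\Xi}^{\Xi}\Bigl(1-\frac{|\xi|}\Xi\Bigr)B_\xi\,d\xi+O(e^{-c\lambda^{3/2}}).$$

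If $|\xi|\ge K/2$, translate time and apply Lemma 8 to the second block, with $Z=B_\xi$. If $|\xi|<K/2$, apply it to the first block, with $Z=V\otimes(Q\circ\phi_{(k+1)L})\otimes B_\xi$, which has frequency $\xi_0+\xi$. The contribution of $B_\xi$ is uniformly negligible in both cases, and so is its integral over $\xi$. ∎

We now construct a function that records the phase. Take a small flow box $\mathcal B=\{\phi_tz:z\in\Sigma,\ |t|<t_0\}$ around a nonperiodic point of $X$, where $\Sigma$ is a transversal disk. Choose it disjoint from $\phi_{-l}\mathcal B$ for $1\le l\le t_f+D$. Let $\chi$ and $\chi_0$ be smooth cutoffs on $\Sigma$ and $(-t_0,t_0)$, equal to $1$ near the centers. Define
$$\zeta(\phi_tz)=\chi(z)\chi_0(t)\,e^{-\lambda^2t^2+iKt}$$
in the box, and $\zeta=0$ outside. In the box, $\mu$ is the product of a transverse measure and $dt$. Hence
$$\|\zeta\|_{C^r}\le CK^r,\qquad \int|\zeta|^2d\mu\ge c/\lambda,\qquad \int|\operatorname{Re}\zeta|\,d\mu\ge c/\lambda.\tag{4.6}$$
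Up to a negligible error, $\zeta$ equals
$$\zeta_*(x)=\sum_{v:\ \phi_vx\in\Sigma}\chi(\phi_vx)\,e^{-\lambda^2v^2-iKv}.$$
Thus $\zeta_*$ sees only the time $0$. It has frequency $K$, since
$$e^{-iKt}\zeta_*(\phi_tx)=\sum_v\chi(\phi_vx)\,e^{-\lambda^2(v-t)^2-iKv}.$$

*Proof of Theorem 1(b).* Fix a sample time $t\ge D-1$ and put $z=\phi_tx$. Supply extra data, if needed, so that the blocks of length $L$ on both sides of $t$ are observed. Replacing $g$ by $g_*$ on these two blocks changes the joint law of $x$ and the data by at most $C\rho^2\sqrt{nL}\le C\rho$ in total variation.

Apply Lemma 9 with $k=0$ and $V=\zeta_*\circ\phi_L$, taking $A$ and $B$ to be the densities of the remaining data. For every function $h$ of the data with $|h|\le1$, it gives
$$|\mathbb E\,\zeta(z)h|\le C\rho+Ce^{-c\lambda^{3/2}}\le\lambda^{-2}.$$
For any estimate $\hat z$ of $z$, take $h=\overline{\zeta(\hat z)}$. By (4.6),
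$$c/\lambda\le\mathbb E|\zeta(z)-\zeta(\hat z)|^2\le CK^2\,\mathbb E\operatorname{dist}(z,\hat z)^2 .$$

Choose $\hat z\in X$ with delay vector closest to the denoised delay vector at time $t$. Since $\Phi$ is bi-Lipschitz, the $D$ entries of the denoised vector have total expected squared error at least $c/(\lambda K^2)$. Averaging over $t$ gives $\operatorname{MSE}(\hat u)\ge c\kappa^2\lambda^{-29}$. Powers of $n$ are absorbed by adjusting $\varepsilon$. ∎

*Proof of Theorem 1(c).* Put $\beta=K^{-r}/\lambda$ and $g_\pm=g_*\pm\beta\operatorname{Re}\zeta$. Both observables lie in $\mathcal V$ if $\lambda_0$ is large, and $\beta\le\rho/\lambda$.

For $x\in\phi_{-t_f}\mathcal B$, the two observables give the same delay vector, while the values to be predicted differ by $2\beta\operatorname{Re}\zeta(\phi_{t_f}x)$. Suppose that the two laws of the data are within $1/2$ in total variation. Then (4.6) shows that the two errors sum to at least $c\beta/\lambda$, which proves (c). It remains to compare the laws. In doing so we may replace $\zeta$ by $\zeta_*$ at a negligible cost.

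Let $P_\psi$ be the density of one block for the observable $g_*+\beta\operatorname{Re}(e^{i\psi}\zeta_*)$. Write
$$P_\psi=\tfrac12Q+\tfrac12\tilde P_\psi .$$
The means of $P_\psi$ and $Q$ differ by at most $C\beta\sqrt{nL}\le C/\lambda$. So the event $Q>2P_\psi$ has negligible $Q$-probability, and $\|\tilde P_\psi\|$ exceeds $1$ by a negligible amount.

Extend the record to a whole number of blocks, and append a block with density $Q$ at each end. Extra data can only increase the distance between the laws. Expand the product over the blocks. Each law becomes an average over patterns, in which a fair coin assigns $Q$ or $\tilde P_\psi$ to each inner block. Every pattern has norm at most $2$. The patterns with a run of more than $\lambda$ consecutive factors $\tilde P_\psi$ have probability at most $(T+1)2^{-\lambda}$, which is small.

For any other pattern, change $\psi$ from $0$ to $\pi$ one maximal run at a time. A run of length $k\le\lambda$ is flanked by two factors $Q$. After a translation of time, the resulting difference is the integral in Lemma 9 with $V_0-V_\pi$ in the middle, where
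$$V_\psi=\bigotimes_{j=1}^k\tilde P_\psi\circ\phi_{jL}.$$

By the formula for $\zeta_*(\phi_tx)$, we have $V_\psi(\phi_tx)=\mathcal W(x;t,\psi+Kt)$. The function $\mathcal W(x;t,\psi)$ is $2\pi$-periodic in $\psi$ and holomorphic for $|t|<\rho$ and $|\operatorname{Im}\psi|<2$. On this domain each sample mean has imaginary part $O(\rho+\beta)$. Hence $\|\mathcal W\|\le C^\lambda$ by (4.2) and (4.3).

Expand $V_\psi=\sum_qV^{(q)}e^{iq\psi}$. It follows that $V^{(q)}$ has frequency $qK$ and norm at most $C^\lambda e^{-|q|}$. It sees only $[L,(k+1)L]$, since every $V_\psi$ does. In $V_0-V_\pi$ the term $q=0$ cancels, the terms $|q|>\lambda^2$ are negligible, and Lemma 9 applies to the others.

Each run therefore contributes at most $Ce^{-c\lambda^{3/2}}$. There are at most $T+1$ runs, so the two laws are within $1/2$ when $\lambda_0$ is large. ∎

## 5 Geometric illustration

An Anosov flow is a contact flow if it preserves a contact form $\alpha$ that equals $1$ on the vector field. The geodesic flow of a closed negatively curved surface is the standard example.

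**Proposition 10.** *A $C^\infty$ contact Anosov flow on a closed connected three-dimensional manifold has homoclinic pairs, and all of them are regular. Theorem 1 therefore applies to every smooth observable whose delay map is an embedding.*

*Proof.* The SRB measure is the contact volume, and correlations decay exponentially [6, 15]. The strong foliations are tangent to $\ker\alpha$ and are $C^1$ [10], and their leaves are dense [20]. In particular, $H$ and $\Delta$ are $C^1$.

Let $(x,x')$ be homoclinic, and let $z(v)$ parametrize $W^{uu}(x)$ by arc length with $z(0)=x$. The point $\tilde z(v)=\phi_{-\Delta(z(v))}H(z(v))$ lies on $W^{ss}(z(v))$. For $v$ between $0$ and $v_0$, the stable arcs from $z(v)$ to $\tilde z(v)$ sweep out an immersed strip transverse to the flow.

The form $\alpha$ vanishes on three sides of this strip. Since $H(z(v))$ moves along a strong unstable leaf, the integral of $\alpha$ along the fourth side is $-\Delta(z(v_0))$. The form $d\alpha$ vanishes nowhere on the strip, and the stable arcs have length bounded below because $x\ne x'$. Stokes' theorem gives $|\Delta(z(v_0))|\ge c|v_0|$ for small $v_0$. So $\Delta$ has a nonzero derivative in the unstable direction. Reversing time gives the same conclusion in the stable direction.

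Property 1 follows because $\Delta$ is a $C^1$ submersion near $x$ and $\mu$ has a smooth positive density. On a local section, the zero set of $\Delta$ is a $C^1$ curve transverse to both weak foliations. Almost every weak stable leaf consists of points with dense forward orbits, and almost every weak unstable leaf consists of points with dense backward orbits. Almost every point of the curve therefore has both properties. This proves property 2.

For existence, take $x$ and a different point $x''$ on its local strong stable leaf. For $x'$ near $x''$ and small $v$, let $\Delta(v,x')$ be the lag for which the local leaves $W^{uu}(x')$ and $W^{ss}(\phi_\Delta z(v))$ meet. The same use of Stokes' theorem shows that $\Delta(v,x'')$ changes sign at $v=0$. Hence $\Delta(\cdot,x')$ has a zero near $0$ for all $x'$ close enough to $x''$. By density we can take $x'\in W^{uu}(x)$. At that zero, the meeting point and $z(v)$ form a homoclinic pair. ∎

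## 6 Discussion

Dense sampling is worth much more than smoothness alone suggests. For the flows treated here, each additional sample per unit time asymptotically multiplies the optimal root mean square error by $e^{-\mathcal E/8\sigma^2}$. Once $T$ exceeds $e^{Cn}$, a longer record can improve on this by at most a power of $\log T$ and a factor $e^{\varepsilon n}$. The plan of [17], to denoise first and then regress, attains the optimal exponent for $C^1$ observables when the denoiser uses the dynamics. The number $\mathcal E$ also gives a criterion for choosing between observables with the same noise level.

Several questions remain. For $C^r$ observables with $r>1$, Theorem 1 places the exponent of the predictor between $\gamma$ and $r\gamma$ without determining it. We have not optimized the powers of $\log T$, and we do not know whether part (b) needs such a factor. The algorithm is an exhaustive search and is not meant for computation. Finally, the Lorenz attractor contains an equilibrium and is not covered. Its orbits can accumulate lags near the equilibrium, so both (3.1) and the compactness argument of Lemma 4 would have to be replaced.

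## References

[1] J. Bigot and S. Gadat. A deconvolution approach to estimation of a common shape in a shifted curves model. *Annals of Statistics*, 38, 2010.

[2] R. Bowen. Symbolic dynamics for hyperbolic flows. *American Journal of Mathematics*, 95, 1973.

[3] R. Bowen. *Equilibrium States and the Ergodic Theory of Anosov Diffeomorphisms*. Lecture Notes in Mathematics 470, Springer, 1975.

[4] R. Bowen and D. Ruelle. The ergodic theory of Axiom A flows. *Inventiones Mathematicae*, 29, 1975.

[5] D. Capocaccia. A definition of Gibbs state for a compact set with $Z^\nu$ action. *Communications in Mathematical Physics*, 48, 1976.

[6] D. Dolgopyat. On decay of correlations in Anosov flows. *Annals of Mathematics*, 147, 1998.

[7] J. Fan and Y. K. Truong. Nonparametric regression with errors in variables. *Annals of Statistics*, 21, 1993.

[8] T. Fisher and B. Hasselblatt. *Hyperbolic Flows*. European Mathematical Society, 2019.

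[9] G. D. Forney. Maximum-likelihood sequence estimation of digital sequences in the presence of intersymbol interference. *IEEE Transactions on Information Theory*, 18, 1972.

[10] S. Hurder and A. Katok. Differentiability, rigidity and Godbillon–Vey classes for Anosov flows. *Publications Mathématiques de l'IHÉS*, 72, 1990.

[11] S. P. Lalley. Beneath the noise, chaos. *Annals of Statistics*, 27, 1999.

[12] S. P. Lalley. Removing the noise from chaos plus noise. In *Nonlinear Dynamics and Statistics*, Birkhäuser, 2001.

[13] S. P. Lalley and A. B. Nobel. Denoising deterministic time series. *Dynamics of PDE*, 3, 2006.

[14] J. Leiner, B. Duan, L. Wasserman, and A. Ramdas. Data fission: splitting a single data point. *Journal of the American Statistical Association*, 120, 2025.

[15] C. Liverani. On contact Anosov flows. *Annals of Mathematics*, 159, 2004.

[16] K. McGoff, S. Mukherjee, and N. Pillai. Statistical inference for dynamical systems: a review. *Statistics Surveys*, 9, 2015.

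[17] R. Navarrete and D. Viswanath. Prediction of dynamical time series using kernel based regression and smooth splines. arXiv:1511.00158.

[18] D. Paulin, A. Jasra, D. Crisan, and A. Beskos. On concentration properties of partially observed chaotic systems. arXiv:1608.08348.

[19] S. Yu. Pilyugin. *Shadowing in Dynamical Systems*. Lecture Notes in Mathematics 1706, Springer, 1999.

[20] J. F. Plante. Anosov flows. *American Journal of Mathematics*, 94, 1972.

[21] T. Sauer, J. A. Yorke, and M. Casdagli. Embedology. *Journal of Statistical Physics*, 65, 1991.

[22] I. Steinwart and M. Anghel. Consistency of support vector machines for forecasting the evolution of an unknown ergodic dynamical system from observations with unknown noise. *Annals of Statistics*, 37, 2009.

[23] C. J. Stone. Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, 10, 1982.
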